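# The Sample Complexity of Descent in Finsler Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

Finsler gradient descent trains a multilayer network on a fixed data set, and brings the gradient below $\epsilon$ in a local norm within $O(\epsilon^{-2})$ steps. We ask how many examples are needed to do the same for the expected error. We use the structure built on the maximum-row-sum norm, with layer norms below one rounded up to one. For networks of width $n$ the answer is $\log(n)/\epsilon^2$, up to factors polynomial in the depth and in $\log(1/\epsilon)$. The upper bound holds for every distribution of bounded data and for initial weights of any size. The procedure attaining it is not computationally efficient, but the descent method itself attains $\log(n)/\epsilon^3$ if each batch is kept for a fixed Finsler length. The choice of norm matters. With the operator norm induced by $\ell_q$, $2\le q<\infty$, the sample complexity for one hidden layer is $n^{2/q}/\epsilon^2$ up to logarithms.

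## 1 Introduction

Training methods that measure the update to each layer in an operator norm have become a central topic in optimization for neural networks [5]. An early example is Flynn's Finsler gradient descent [9, 10], in which the norm varies with the weights. Its guarantee for batch training needs no bound on the weights and does not deteriorate as the hidden layers grow. That guarantee concerns the empirical error. A wide network has more parameters than examples, so a point may be stationary for the empirical error and far from stationary for the expected error.

Here we determine how much data closes this gap. At any fixed depth, order $\log(n)/\epsilon^2$ examples are necessary and, up to logarithms of $1/\epsilon$, sufficient. A simple rule for reusing batches gives an efficient method with exponent three. Among the norms induced by $\ell_q$ with $q\ge2$, only Flynn's choice $q=\infty$ avoids a polynomial cost in the width.

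A minibatch version of Finsler descent is analyzed in [10]. General minibatch arguments cost $\epsilon^{-4}$ examples, times a factor measuring how far the dual norm is from being Euclidean; see [16] for a recent form. For the norm considered here that factor is at least of order $n$. For smooth losses, variance reduction lowers the exponent to three [8], which is optimal for stochastic gradient oracles [2]. Batch reuse also underlies minibatch-prox methods [18]. Uniform convergence of gradients gives exponent two, at the price of the number of parameters [15] or of a bound on their norm [12]. Without either price, exponent two is known for convex Euclidean problems [1, 11]. In the spectral norm, [17] gives a dimension-dependent lower bound for methods that see only stochastic gradients. Our lower bounds hold for actual networks and for any use of the data.

Our main procedure is a sampled form of Ekeland's variational principle [7]. It borrows from recursive regularization [1, 11] the idea of recentering a growing penalty on fresh data. The concentration estimates use layer peeling around reference weights [3, 4, 13] and, as in [12], vector contraction [14]. What is new is the replacement of convexity by a bound on sampling error that is linear in distance, and a way to obtain such a bound in a metric that changes with the weights. Proofs are in the appendix.

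## 2 Finsler Descent from Samples

Let $W$ be a finite-dimensional parameter space. Following [9], a Finsler structure is a continuous family of norms $\|\cdot\|_w$, and the same symbol denotes the dual norms. A duality structure assigns to each functional $\varphi$ a unit vector $\rho(\varphi)_w$ at which $\varphi$ attains its norm. We assume that all the norms dominate one fixed norm.

**Definition 2.1.** The *length* of a Lipschitz path $c$ is $\int\|\dot c\|_{c}$. For closed $U\subseteq W$, let $d_U(w,v)\in[0,\infty]$ be the least length of a path in $U$ from $w$ to $v$. We write $d=d_W$.

By the Arzelà–Ascoli theorem and lower semicontinuity of length, finite distances are attained and the sets $\{v:d_U(w,v)\le R\}$ are compact.

Let $f(w)=\mathbb E\,\ell(w;z)$, where $0\le \ell\le2$ and $\ell$ is continuously differentiable in $w$. Fix an initial point $w(0)$.

**Definition 2.2.** A point $w$ is an *$\epsilon$-solution* if
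$$\|f'(w)\|_w\le\epsilon\qquad\text{and}\qquad f(w)+\tfrac{\epsilon}{4}\,d(w(0),w)\le f(w(0)).\tag{1}$$

Given exact gradients, the network algorithm of [9] satisfies both conditions at the first iterate that satisfies the first. The second condition excludes uninformative answers. For instance, the origin is stationary for a multilayer tanh network under every distribution.

A *batch* consists of $m$ independent examples. We write $\hat f$ for its empirical error and $E=\hat f-f$. Fix closed sets $X\subseteq U$ and a radius $R$.

**Definition 2.3.** A batch is *$\gamma$-accurate at $w\in X$* if $|E(v)-E(w)|\le\gamma\, d_U(w,v)$ for all $v\in X$ with $d_U(w,v)\le R$.

This condition does not bound the gradient of $E$ away from $w$, so one batch need not locate a stationary point. Logarithmically many batches do.

**Theorem 2.4.** *Let $\alpha,\gamma>0$, $R\ge2/\alpha$, $J\ge1$ and $\zeta=2^{1-J}R$. Starting from $v(0)\in X$, for $j=0,\dots,J-1$ take a batch with empirical error $\hat f_j$ and choose*
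$$v(j+1)\in\operatorname*{arg\,min}_{v\in X,\ d_U(v(j),v)\le R}\Big[\hat f_j(v)+\big(\alpha+(6j+1)\gamma\big)\,d_U(v(j),v)\Big].\tag{2}$$
*If batch $j$ is $\gamma$-accurate at $v(j)$ for every $j$, then*
$$f(v(J))+\alpha\, d_U(v(0),v(J))\le f(v(0)),\tag{3}$$
$$f(v)>f(v(J))-(\alpha+6J\gamma)\max\{d_U(v(J),v),\zeta\}\quad\text{for all }v\in X.\tag{4}$$

## 3 Application to Multilayer Networks

Consider layers of sizes $n_0,\dots,n_K\le n$, where $n\ge2$, and weight matrices $w=(w_1,\dots,w_K)$. For an example $z=(y,t)$ put
$$x^0=y,\qquad \xi^k=w_kx^{k-1},\qquad x^k=\sigma(\xi^k),\qquad \ell(w;z)=\frac{1}{2n_K}\|x^K-t\|_2^2 .$$

**Assumption 3.1.** *The function $\sigma$ is $C^2$, with $|\sigma|\le1$, $|\sigma'|\le1$ and $|\sigma''|\le\beta$. Almost surely $\|y\|_\infty\le1$ and $\|t\|_\infty\le1$.*

These are the bounds of [9], with the weights rescaled to normalize $\sigma'$. Below, $C$ denotes constants depending only on $\beta$, and $0<\epsilon,\delta\le1/2$.

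Matrices carry the maximum-row-sum norm $\|\cdot\|$. Define
$$a_k(w)=\max\{1,\|w_k\|\},\qquad P_k(w)=\prod_{l>k}a_l(w),\qquad \|u\|_w=\sum_{k=1}^KP_k(w)\|u_k\|.\tag{5}$$
By [9, Propositions 3.2 and 3.3], the dual norm is
$$\|\varphi\|_w=\max_k\frac1{P_k(w)}\sum_i\max_j|\varphi_{k,i,j}|,\tag{6}$$
and there is a duality structure $\rho$ each of whose values is supported on a single layer.

When $\|\sigma'\|_\infty=1$, the coefficients used in [9] satisfy $p_k\ge\max\{1,\prod_{l>k}\|w_l\|\}$. Hence $P_k\le p_k$ if there is one hidden layer, and at any depth if $\|w_2\|,\dots,\|w_K\|\ge1$. In these cases our gradient criterion is at least as strict as Flynn's.

**Proposition 3.2.** *Every coordinate of $\xi^k$ and $x^k$ is 1-Lipschitz with respect to $d$. If $\Delta$ is supported on one layer and $\|\Delta\|_w=1$, then the line $w-s\Delta$ has unit speed and, with $L=1+2\beta K$,*
$$f(w-s\Delta)\le f(w)-s\,f'(w)\Delta+Ls^2/2.\tag{7}$$

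The next result says that one batch gives good gradients throughout a Finsler ball, whatever its center.

**Proposition 3.3.** *Fix $w$ and let $m\ge C\gamma^{-2}(K\log n+\log(1/\delta))$. With probability at least $1-\delta$, we have $\|E'(v)\|_v\le\gamma$ for all $v$ with $d(w,v)\le K^{-3}$.*

This tells the descent method when to ask for new data.

> **Algorithm 1:** Finsler gradient descent with batch reuse
>
> Set $w\leftarrow w(0)$ and $s\leftarrow0$, and draw a batch. Repeat:
> 1. Compute $\lambda=\|\hat f'(w)\|_w$. If $\lambda\le3\epsilon/4$, return $w$.
> 2. Set $w\leftarrow w-(\lambda/L)\,\rho(\hat f'(w))_w$ and $s\leftarrow s+\lambda/L$.
> 3. If $s>K^{-3}$, draw a new batch and set $s\leftarrow0$.

**Theorem 3.4.** *For a suitable batch size, with probability at least $1-\delta$, Algorithm 1 returns an $\epsilon$-solution within $11L/\epsilon^2$ steps and draws at most $CK^4\epsilon^{-3}\log\frac{n}{\epsilon\delta}$ examples.*

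To reach exponent two we need accuracy out to distance of order $1/\epsilon$. The metric $d$ is unsuitable at that range, because a path can shrink the upper layers, move the lower ones cheaply, and then restore the upper layers. A constraint on the single function $h=\log P_1$ removes this difficulty. For $\tau\in\mathbb R$ put
$$U_\tau=\{h\ge\tau-2\},\qquad X_\tau=\{|h-\tau|\le2\},\qquad d_\tau=d_{U_\tau}.$$

**Proposition 3.5.** *Fix $\tau$, $w\in X_\tau$ and $R\ge2$. If $m\ge CK^4\gamma^{-2}\log(nKR/\delta)$, then with probability at least $1-\delta$ the batch is $\gamma$-accurate at $w$ for the sets $X_\tau\subseteq U_\tau$.*

It remains to find a level $\tau$ at which the constraint is inactive. Set
$$R=\frac8\epsilon,\qquad J=1+\Big\lceil\log_2\frac{RL}{\epsilon}\Big\rceil,\qquad M=4+\lceil3K\log(1+R)\rceil,\qquad\gamma=\frac{\epsilon}{24JM}.$$

> **Algorithm 2:** Recentered minimization on levels
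>
> Set $w\leftarrow w(0)$ and $\tau\leftarrow h(w(0))$. For $i=0,\dots,M-1$:
> 1. Run (2) from $w$ on $X_\tau\subseteq U_\tau$, with $J$ new batches and $\alpha=\frac\epsilon4(1+i/M)$. Replace $w$ by the result.
> 2. If $|h(w)-\tau|\le1$, return $w$. Otherwise move $\tau$ one unit toward $h(w)$.

The level turns out never to fall once it has risen, which keeps the search short. This gives our main result.

**Theorem 3.6.** *Let Assumption 3.1 hold and let $w(0)$ be arbitrary. For a suitable batch size, with probability at least $1-\delta$, Algorithm 2 returns an $\epsilon$-solution. The number of examples it draws is at most*
$$\frac{CK^7}{\epsilon^2}\,\log^6\Big(\frac K\epsilon\Big)\,\log\Big(\frac{nK}{\epsilon\delta}\Big).$$

## 4 Lower Bounds and Other Norms

For $2\le q\le\infty$, give layer $k$ the norm $\|x\|_q=(n_k^{-1}\sum_i|x_i|^q)^{1/q}$ and use the induced matrix norms in (5). We call the result the *$q$-structure*. Section 3 treats $q=\infty$, and $q=2$ corresponds to the rescaled spectral norm of [5]. In this section $n_0=\dots=n_{K-1}=n$ and $n_K=1$.

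**Theorem 4.1.** *For each $q\in[2,\infty]$ there is $c_q>0$ with the following property. Let $\sigma=\tanh$, let $\epsilon\le c_q$, and let $n\ge1/c_q$ be a power of two. For a suitable $w(0)$, any randomized procedure that turns $m$ examples into an $\epsilon$-solution for the $q$-structure, with probability at least $1/2$ under every distribution allowed by Assumption 3.1, must have*

1. *$m\ge c_\infty\log(n)/\epsilon^2$, if $q=\infty$ and $K\ge1$ is arbitrary;*
2. *$m\ge c_q\,n^{2/q}/\epsilon^2$, if $q<\infty$ and $K=2$.*

The first bound shows that Theorem 3.6 is sharp up to factors polynomial in $K$ and $\log(1/\epsilon)$. The second is sharp up to logarithms.

**Theorem 4.2.** *Let $K=2$ and $2\le q<\infty$, and let Assumption 3.1 hold. From any $w(0)$, an $\epsilon$-solution for the $q$-structure can be found with probability at least $1-\delta$ using $Cn^{2/q}\epsilon^{-2}\log^7\frac{n}{\epsilon\delta}$ examples.*

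In the spectral norm the cost is therefore the width, which is the square root of the number of parameters.

## 5 Discussion

The Finsler structure of [9] was designed to supply step sizes. We have seen that its lengths also measure how long a batch remains reliable, and that for the maximum-row-sum norm the width enters only through a logarithm. The guarantee is in the local norm, which is lenient toward early layers when later weights are large.

Three questions remain open. Algorithm 2 solves nonconvex subproblems globally, and we do not know whether exponent two is attainable in polynomial time. We do not know whether the rounding of layer norms in (5) can be dropped when $K\ge3$. For finite $q$ we have determined the sample complexity only with one hidden layer.

## Appendix: Proofs

### A.1 Proof of Theorem 2.4

Put $\alpha_j=\alpha+(6j+1)\gamma$ and $s_j=d_U(v(j),v(j+1))$. Comparing the minimizer in (2) with $v(j)$ and using accuracy gives
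$$f(v(j+1))\le f(v(j))-(\alpha_j-\gamma)s_j.\tag{8}$$
Summing over $j$ proves (3). We claim that for every $v\in X$,
$$f(v)\ge f(v(j+1))-(\alpha_j+\gamma)\,d_U(v(j+1),v)-2\gamma s_j.\tag{9}$$
Let $s=d_U(v(j),v)$, which we may assume finite. Then $s-s_j\le d_U(v(j+1),v)$. If $s\le R$, minimality and accuracy give
$$f(v)-f(v(j+1))\ge\alpha_j(s_j-s)-\gamma(s+s_j)=-(\alpha_j+\gamma)(s-s_j)-2\gamma s_j.$$
If $s>R$, then $f(v)\ge0\ge f(v(j))-\alpha s\ge f(v(j+1))-\alpha(s-s_j)$. Both cases imply (9).

Take $v=v(j+2)$ in (9) and apply (8) at step $j+1$. This yields
$$(\alpha_{j+1}-\gamma)s_{j+1}\le(\alpha_j+\gamma)s_{j+1}+2\gamma s_j,$$
that is, $s_{j+1}\le s_j/2$. Hence $s_{J-1}\le\zeta$. Since $\alpha_{J-1}+3\gamma<\alpha+6J\gamma$, inequality (9) with $j=J-1$ proves (4). ∎

### A.2 Proof of Proposition 3.2

Differentiating in a direction $u$ gives $\dot\xi^k=u_kx^{k-1}+w_k\dot x^{k-1}$. Since $P_{k-1}=a_kP_k$, induction shows that
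$$P_k\|\dot x^k\|_\infty\le P_k\|\dot\xi^k\|_\infty\le\sum_{l\le k}P_l\|u_l\|\le\|u\|_w.$$
As $P_k\ge1$, this proves the first claim. The line $w-s\Delta$ has unit speed because $P_k$ does not depend on $w_k$.

Along this line $\ddot\xi^k=w_k\ddot x^{k-1}$, since for each $k$ either $\Delta_k$ or $\dot x^{k-1}$ vanishes. Therefore $P_k\|\ddot x^k\|_\infty\le\beta+P_{k-1}\|\ddot x^{k-1}\|_\infty$, and $\|\ddot x^K\|_\infty\le\beta K$. It follows that $|\ddot\ell|\le1+2\beta K$, which gives (7). ∎

We will also use the fact that along any Lipschitz path, almost everywhere,
$$\sum_k|\dot a_k|/a_k\le\sum_k|\dot a_k|\le\|\dot w\|_w.\tag{10}$$
In particular $h$ is 1-Lipschitz with respect to $d$.

### A.3 A Rademacher bound

For functions $g(v;z)$ indexed by $v\in V$, and fixed examples $z_1,\dots,z_m$, let
$$\mathcal R(g)=\mathbb E_\omega\sup_{v\in V}\frac1m\sum_j\omega_jg(v;z_j),$$
where the $\omega_j$ are independent uniform signs. This quantity is subadditive, and is unchanged by negating $g$ or adding a function independent of $v$. We use three standard facts [4, 14]. The last two follow from the bounded differences inequality, together with symmetrization for the third.

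* **Contraction.** Composing $g$ with $B$-Lipschitz real functions, which may depend on the example, multiplies $\mathcal R$ by at most $B$. If $\phi$ is $B$-Lipschitz for the Euclidean norm and may depend on the example, then $\mathcal R(\phi(g_1,\dots,g_p))\le\sqrt2B\sum_i\mathcal R(g_i)$.
* **Unions.** For a union of $N$ classes bounded by $B$, the value of $\mathcal R$ exceeds the largest individual value by at most $B\sqrt{2\log(N)/m}$.
* **Deviations.** If $|g|\le B$ and $\mathcal R(g)\le\mathcal R_0$ on every sample, then with probability at least $1-\delta$ all empirical means are within $2\mathcal R_0+B\sqrt{2\log(2/\delta)/m}$ of their expectations.

Put $\nu=\sqrt{2\log(2n)/m}$. Fix $w$, $r>0$ and $A_2,\dots,A_K\ge1$, and let $Q_k=\prod_{l>k}A_l$. Let $V(A,r)$ be the set of $v$ such that $\|v_k\|\le A_k$ for $k\ge2$ and, for each $k\ge1$,
$$Q_k\|v_k-w_k\|\le r\qquad\text{or}\qquad\big(k\ge2\text{ and }Q_{k-1}\le r\big).\tag{11}$$
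The second alternative does not depend on $v$.

**Lemma A.1.** *Over $v\in V(A,r)$, every neuron satisfies*
$$Q_k|x^k_i(v)-x^k_i(w)|\le2kr,\qquad Q_k\mathcal R(\xi_i^k)\le k^2r\nu.$$

*Proof.* We use induction on $k$ and the identity
$$\xi^k(v)=v_k\big(x^{k-1}(v)-x^{k-1}(w)\big)+v_kx^{k-1}(w),\tag{12}$$
whose first term vanishes when $k=1$. Under the first alternative in (11), subtracting $\xi^k(w)$ gives $Q_k|x_i^k(v)-x_i^k(w)|\le2(k-1)r+r$. Under the second, the same quantity is at most $2Q_k\le2r$.

Row $i$ of $v_k$ has $\ell_1$ norm at most $A_k$. The first term of (12) therefore has complexity at most $A_k$ times that of the union of the classes $\pm(x_j^{k-1}(v)-x_j^{k-1}(w))$. By the union bound above, contraction and induction, it contributes at most $\big((k-1)^2+2(k-1)\big)r\nu$ to $Q_k\mathcal R(\xi^k_i)$.

In the second term, the row ranges within an $\ell_1$ ball of radius $r/Q_k$. Its center is the corresponding row of $w_k$ under the first alternative, and zero under the second. This term contributes at most $r\nu$, and the total is $k^2r\nu$. ∎

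### A.4 Proofs of Proposition 3.3 and Theorem 3.4

*Proof of Proposition 3.3.* Take $A_k=e^{1/K}a_k(w)$ and $r=e^2K^{-3}$. By (10), along a path from $w$ of length at most $K^{-3}$ we have $a_k\le A_k$ and $P_k\ge P_k(w)/e\ge Q_k/e^2$. Thus the ball lies in $V(A,r)$, where Lemma A.1 gives $\mathcal R(\xi_i^k)\le e^2\nu/K$.

For a sequence $\pi=(i_{k-1},\dots,i_K)$ of neurons, one from each of the layers $k-1,\dots,K$, put
$$\psi_\pi=(x^K_{i_K}-t_{i_K})\,x^{k-1}_{i_{k-1}}\prod_{l=k}^K\sigma'(\xi^l_{i_l}).$$
This function is bounded by 2. It depends on $v$ through at most $K$ preactivations, with partial derivatives bounded by $2+2\beta$. Vector contraction gives $\mathcal R(\psi_\pi)\le C\sqrt K\nu$. There are at most $n^{K+2}$ sequences in all. So with probability at least $1-\delta$, the empirical and true means of $\psi_\pi$ differ by at most $\gamma$, for all $\pi$ and all $v$ in the ball.

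By the chain rule,
$$\frac{\partial\ell}{\partial v_{k,i,j}}=\frac1{n_K}\sum_{\pi:\ i_{k-1}=j,\ i_k=i}\psi_\pi\prod_{l>k}v_{l,i_l,i_{l-1}}.$$
The products of weights depend neither on the example nor on $j$. Consequently
$$\sum_i\max_j\Big|\frac{\partial E}{\partial v_{k,i,j}}\Big|\le\frac\gamma{n_K}\sum_{i_k,\dots,i_K}\prod_{l>k}|v_{l,i_l,i_{l-1}}|\le\gamma\prod_{l>k}\|v_l\|\le\gamma P_k(v),$$
where we summed over $i_k,i_{k+1},\dots$ in that order. Now apply (6). ∎

*Proof of Theorem 3.4.* Let $N=1+\lfloor8K^3/\epsilon\rfloor$. Apply Proposition 3.3, with $\gamma=\epsilon/8$ and failure probability $\delta/N$, to each of the first $N$ batches, conditionally on the point where it is drawn. Every gradient is evaluated within distance $K^{-3}$ of that point. When no failure occurs, (7) shows that each step lowers $f$ by at least
$$\frac\lambda L\Big(\lambda-\frac\epsilon8-\frac\lambda2\Big)\ge\frac\epsilon4\cdot\frac\lambda L.$$
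The step has length $\lambda/L$. So the second condition in (1) always holds, and the total length is at most $8/\epsilon$. Each step is longer than $3\epsilon/(4L)$, which bounds the number of steps. Each discarded batch accounts for length more than $K^{-3}$, so at most $N$ batches are drawn. At termination $\|f'(w)\|_w\le7\epsilon/8$. Multiplying $N$ by the batch size gives the stated count. ∎

### A.5 Proofs of Proposition 3.5 and Theorem 3.6

**Lemma A.2.** *Let $v,w\in X_\tau$ and $s=d_\tau(w,v)<\infty$. For each $k$, either $P_k(v)\|v_k-w_k\|\le e^5s$, or $k\ge2$ and $P_{k-1}(v)\le e^5s$.*

*Proof.* Follow a shortest path in $U_\tau$ from $v$ to $w$. Along it, $P_1\ge e^{-4}P_1(v)$. Let $T$ be the sum of the total variations of $\log a_2,\dots,\log a_k$ accumulated so far. While $T\le1$,
$$P_j=\frac{P_1}{a_2\cdots a_j}\ge e^{-5}P_j(v)\qquad(1\le j\le k).$$
If $T\le1$ throughout, the motion of layer $k$ alone gives $s\ge e^{-5}P_k(v)\|v_k-w_k\|$. Otherwise $k\ge2$. Since $P_1\ge P_2\ge\cdots$, the speed of the path is at least
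$$\sum_{l=2}^kP_l|\dot a_l|=\sum_{l=2}^kP_{l-1}\frac{|\dot a_l|}{a_l}\ge P_{k-1}\dot T.$$
Integrating until $T=1$ gives $s\ge e^{-5}P_{k-1}(v)$. ∎

*Proof of Proposition 3.5.* Let $v\in X_\tau$ and $s=d_\tau(w,v)\le R$. For $s\le K^{-3}$, apply Proposition 3.3 with failure probability $\delta/2$ and integrate $E'$ along a shortest path.

For larger $s$, let $A_k$ be the least number of the form $a_k(w)e^{j/K}$, $j\in\mathbb Z$, that is at least $a_k(v)$. Let $r$ be the least number $2^j$, $j\in\mathbb Z$, that is at least $e^6s$. Then $Q_k\le eP_k(v)$, so Lemma A.2 shows that $v\in V(A,r)$. By (10), at most $(CKR)^K$ pairs $(A,r)$ arise as $v$ varies.

On each such set, Lemma A.1 and contraction show that $\ell(v;z)-\ell(w;z)$ is bounded by $4Kr$ and has complexity at most $2K^2r\nu$. Apply the deviation bound to all pairs at once. With probability at least $1-\delta/2$,
$$|E(v)-E(w)|\le CK^2r\sqrt{\log(nKR/\delta)/m}$$
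on each of these sets. Since $r\le2e^6s$, the right side is at most $\gamma s$. ∎

*Proof of Theorem 3.6.* Choose the batch size from Proposition 3.5 with failure probability $\delta/(JM)$. Each center and level is determined before its batch is drawn, so with probability at least $1-\delta$ all batches are accurate. Assume this event.

Write $b_i=\frac\epsilon4(1+i/M)$, so that $b_i+6J\gamma=b_{i+1}\le\epsilon/2$. By Theorem 2.4, phase $i$ satisfies (3) with coefficient $b_i$ and (4) with coefficient $b_{i+1}$. Also $\zeta\le\epsilon/L\le1$. Summing (3) and using $d_\tau\ge d$ shows that the end point of every phase satisfies the second condition in (1). In particular it is within distance $R$ of $w(0)$.

*A rise of the level is never followed by a fall.* Suppose that phase $i$, at level $\tau$, ends at $w$ with $h(w)>\tau+1$. Suppose also that phase $i+1$, at level $\tau+1$, ends at $v$ with $h(v)<\tau$. Since $v\in X_{\tau+1}$ we have $h(v)\ge\tau-1$, so $v\in X_\tau$. Since $U_{\tau+1}\subseteq U_\tau$ and $h$ is 1-Lipschitz,
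$$d_{\tau+1}(w,v)\ge d_\tau(w,v)>1\ge\zeta.$$
Inequality (3) for phase $i+1$ now gives $f(v)\le f(w)-b_{i+1}d_\tau(w,v)$. This contradicts (4) for phase $i$.

*The algorithm returns.* Put $H=K\log(1+R)$. At the end of any phase, (10) gives $|a_k(w)-a_k(w(0))|\le R$. Both numbers are at least one, so $|h(w)-h(w(0))|\le H$. After each update, $\tau$ is within 1 of $h(w)$, and hence within $H+1$ of its initial value. All falls precede all rises, so there are at most $3(H+1)<M$ updates.

*The returned point has a small gradient.* Let $\Delta=\rho(f'(w))_w$. Since $|h(w)-\tau|\le1$, the segment from $w$ to $w-\zeta\Delta$, which has length $\zeta$, lies in $X_\tau$. Combining (4) and (7),
$$-\epsilon\zeta/2<f(w-\zeta\Delta)-f(w)\le-\zeta\|f'(w)\|_w+L\zeta^2/2.$$
Therefore $\|f'(w)\|_w<\epsilon$.

The number of examples is at most $CK^4(JM)^3\epsilon^{-2}\log\frac{nK}{\epsilon\delta}$, and $JM\le CK\log^2(K/\epsilon)$. ∎

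### A.6 Proofs of Theorems 4.1 and 4.2

*Proof of Theorem 4.1.* Let $g_w(y)$ be the network output and put $g_0=g_{w(0)}$. In each case we construct an input distribution, a family $\Theta$ of $\pm1$-valued functions of $y$, and directions $Z_\theta\in W$. They will satisfy $|g_0|\le1/2$ and, whenever $D=d(w(0),w)\le1$,
$$\|Z_\theta\|_w\le B,\qquad\Big|\frac{\partial g_w(y)}{\partial w}Z_\theta-c\,\theta(y)\Big|\le2D.\tag{13}$$
Here $c\ge0.1$, and $B\ge1$ depends only on $q$. Below, $\langle\cdot,\cdot\rangle$ and $|\cdot|_2$ refer to $L^2$ of the input distribution. For fixed $G\ne0$ in this space, $p$ will bound the fraction of $\theta\in\Theta$ with $\langle G,\theta\rangle\ge|G|_2/8$.

*Case $q=\infty$.* Let $y$ be uniform on $\{\pm1\}^n$. Start from $w_k=2I$ for $k<K$ and $w_K=0$. Then $g_0=0$, and $x^{K-1}=cy$ with $c\ge0.9$, because $\tanh(1.8)>0.9$. Let $\Theta$ consist of the coordinates $y_j$, and let $Z_\theta$ be the corresponding unit row in layer $K$. The derivative in (13) is $\sigma'(\xi^K)x_j^{K-1}$. Proposition 3.2 and $|\tanh''|\le1$ give (13) with $B=1$. By Bessel's inequality we may take $p=64/n$.

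*Case $q<\infty$.* Bourgain's theorem [6] states that, for $q>2$, any $N$ orthogonal functions bounded by 1 on a probability space include $b\ge N^{2/q}$ functions $\phi_1,\dots,\phi_b$ satisfying
$$\Big\|\sum_jc_j\phi_j\Big\|_q\le B_q\Big(\sum_jc_j^2\Big)^{1/2}$$
for all coefficients, with $B_q$ depending only on $q$. For $q=2$ this is immediate. Apply it to the $n-1$ nonconstant Walsh vectors in $\{\pm1\}^n$.

Let $y=(\mathbf 1+\phi_j)/2$ with $j$ uniform, and let $\Theta=\{\pm1\}^b$. Start from $w_1=I$ and $w_2=\mathbf 1^T/n$, both of norm one. Then $\xi^2=\tanh(1)/2$ on every input, so $|g_0|\le1/2$. Let $Z_\theta$ be the first-layer direction $-\frac1n\sum_j\theta_j\phi_j\phi_j^T$. We have $\|Z_\theta x\|_q\le B_q\|x\|_2\le B_q\|x\|_q$ and $P_1(w)\le2$, so we take $B=2B_q$.

Since $Z_\theta y=-\theta_j\phi_j/2$, the derivative in (13) equals
$$-\tfrac12\theta_j\,\sigma'(\xi^2)\,w_2\big[\sigma'(w_1y)\odot\phi_j\big],$$
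where $\odot$ is the entrywise product. At $w(0)$ this is $c\theta_j$, with $c=\frac14\sigma'(\frac12\tanh1)\tanh^2(1)>0.1$. In passing to $w$, the factors $w_2$ and $\sigma'(w_1y)$ each change by at most $D$ in their respective norms, and $\sigma'(\xi^2)$ changes by at most $2D$. This proves (13). By Hoeffding's inequality we may take $p=e^{-b/128}$.

*Reduction to testing.* Let $\epsilon\le1/(64000B^2)$ and $\mu=20B\epsilon$. Under the distribution indexed by $\theta$, let $t\in\{\pm1\}$ have conditional mean $g_0(y)+\mu\theta(y)$. With $G=g_w-g_0$,
$$f(w)-f(w(0))=\tfrac12|G-\mu\theta|_2^2-\tfrac12\mu^2.$$
If $w$ is an $\epsilon$-solution, the second condition in (1) gives $|G-\mu\theta|_2\le\mu$ and $D\le2\mu^2/\epsilon\le1/80$. Moreover $f'(w)Z_\theta=\langle G-\mu\theta,\frac{\partial g_w}{\partial w}Z_\theta\rangle$. The first condition in (1) and (13) therefore give
$$c\,|\langle G,\theta\rangle-\mu|\le B\epsilon+2D\mu\le3\mu/40.$$
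Hence $\langle G,\theta\rangle\ge\mu/4$ and $|G|_2\le2\mu$.

Choose $\theta$ uniformly. These two inequalities then hold with probability at least $1/2$. If the data are instead drawn with conditional mean $g_0$, the output is independent of $\theta$, and they hold with probability at most $p$. The relative entropy per example between the two experiments is at most the $\chi^2$ divergence $\mathbb E[\mu^2/(1-g_0^2)]\le4\mu^2/3$. By data processing,
$$\tfrac43m\mu^2\ge\tfrac12\log(1/p)-\log2.$$
Substituting the two values of $p$ proves the theorem. ∎

*Proof of Theorem 4.2.* Put $\kappa=n^{1/q}$, and use subscripts to distinguish the two structures. Since $\|x\|_q\le\|x\|_\infty\le\kappa\|x\|_q$ and the output is scalar, the matrix norms satisfy
$$\|u_1\|_\infty\le\kappa\|u_1\|_q,\qquad\|u_2\|_\infty\le\|u_2\|_q.$$
Hence $\|u\|_{w,\infty}\le\kappa\|u\|_{w,q}$, and the dual norms satisfy $\|\varphi\|_{w,q}\le\kappa\|\varphi\|_{w,\infty}$. This has three consequences for the $q$-structure.

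1. Inequality (7) holds with $\kappa^2L$ in place of $L$.
2. Proposition 3.3, applied with $\gamma/\kappa$, bounds $E'$ by $\gamma$ on a ball of radius $K^{-3}/\kappa$.
3. We have $V_q(A,r)\subseteq V_\infty(A,\kappa r)$, so Lemma A.1 holds with $\kappa r$ in place of $r$.

Inequality (10), Lemma A.2, and the existence of single-layer duality directions hold for arbitrary layer norms. Repeat the proof of Proposition 3.5 with the two ranges of $s$ divided at $K^{-3}/\kappa$. This adds $O(\log n)$ values of $r$, and gives the same conclusion with the batch size multiplied by $C\kappa^2$. The proof of Theorem 3.6 now applies with $\kappa^2L$ in place of $L$. In this case $JM\le C\log^2(n/\epsilon)$, which gives the stated bound. ∎
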